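# A Short Proof of the Relation Between Sama's Class and Continuous ℓ-stable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Pastor's theorem that a real function continuous near a point is ℓ-stable at that point if and only if it is strictly differentiable there with a calm Clarke gradient. The proof works in every real normed space and preserves the constant in both directions. We also show that local boundedness can replace continuity.

*Key words and phrases.* ℓ-stable function, Dini derivative, strict differentiability, Clarke subdifferential, calmness.

## 1. Introduction and preliminaries

In several second-order optimality conditions, the assumption that the gradient is locally Lipschitz can be relaxed to an estimate at the candidate point alone. Two such relaxations are the class $\mathcal F(x)$ of M. Sama [10] and the ℓ-stability of D. Bednařík and K. Pastor [2]. We first fix the notation needed to define them.

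Let $X$ be a real normed space, $X^*$ its dual, and $B(x;r)$ the closed ball of radius $r$ about $x$. A property holds *near* $x$ if it holds on some neighbourhood of $x$. For $f\colon X\to\mathbb R$, $z,h\in X$ and $t>0$, put

$$\Delta_t f(z;h)=\frac{f(z+th)-f(z)}{t}.$$

These quotients satisfy the identity

$$\Delta_t f(z;u+v)=\Delta_t f(z;u)+\Delta_t f(z+tu;v). \tag{1.1}$$

The lower Dini derivative and the Clarke derivative are

$$f^\ell(y;h)=\liminf_{t\downarrow0}\Delta_t f(y;h),\qquad f^\circ(y;h)=\limsup_{z\to y,\ t\downarrow0}\Delta_t f(z;h).$$

Both are positively homogeneous in $h$. The Clarke gradient is

$$\partial f(y)=\{y^*\in X^*;\ \langle y^*,h\rangle\le f^\circ(y;h),\ \forall\,h\in X\}.$$

We call $f$ *strictly differentiable* at $x$, with derivative $f_s'(x)\in X^*$, if $\Delta_t f(z;h)\to\langle f_s'(x),h\rangle$ as $z\to x$ and $t\downarrow0$, uniformly for $h$ in each compact set.

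**Definition 1.1.** [10] A function $f\colon X\to\mathbb R$ belongs to $\mathcal F(x)$ if it is strictly differentiable at $x$ and $\partial f$ is calm there, that is, for some $M,r>0$,

$$\|y^*-f_s'(x)\|\le M\|y-x\|,\quad\forall\,y\in B(x;r)\setminus\{x\},\ \forall\,y^*\in\partial f(y). \tag{1.2}$$

**Definition 1.2.** [2] A function $f\colon X\to\mathbb R$ is *ℓ-stable* at $x$ if, for some $K,r>0$,

$$|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|\,\|h\|,\quad\forall\,y\in B(x;r),\ \forall\,h\in X. \tag{1.3}$$

It is part of (1.3) that the derivatives in it are finite. The condition is usually written for $\|h\|=1$, which is equivalent by homogeneity.

Definition 1.2 does not require $f^\ell(x;\cdot)$ to be linear, and this is the main obstacle in comparing the two classes. The differentiability of ℓ-stable functions was investigated in [2, 3] and settled for general normed spaces in [8], which also treats vector functions. We quote the scalar case from [9, Theorem 1.7].

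**Theorem 1.3.** [8, Theorem 3.1] *A function $f\colon X\to\mathbb R$ that is continuous near $x$ and ℓ-stable at $x$ is strictly differentiable at $x$.*

Bednařík and Berková [1] showed that Definitions 1.1 and 1.2 agree on $\mathbb R^n$. Pastor then obtained the following theorem. (In [9], "continuous at $x$" is defined to mean continuous near $x$.)

**Theorem 1.4.** [9, Theorem 2.2] *Suppose that $X$ is a Banach space and $f\colon X\to\mathbb R$ is continuous near $x$. Then ℓ-stability of $f$ at $x$ is equivalent to $f\in\mathcal F(x)$.*

The proof in [9] takes Theorem 1.3 as an input. It then establishes calmness by contradiction, using several auxiliary sequences, two cases and a mean value theorem. We apply the mean value theorem first and obtain a single inequality, (2.1) below. Its limit at $x$ gives strict differentiability, and its limit at a nearby point gives calmness. Thus Theorem 1.3 is proved along the way in a few lines, and the contradiction argument for calmness is not needed. Beyond elementary analysis, we use only the Hahn–Banach theorem, and only for the converse implication.

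The simplification lies in this arrangement; the individual devices are known. Lemma 2.1 is Diewert's mean value theorem [6], a form of which is also used in [3, 9], and we give its usual proof (compare [7, Proposition 1]). Passing to the limit in (1.1) is the classical way to show that a continuous Gâteaux variation is additive [11] and that $f^\circ(y;\cdot)$ is subadditive [5]. Our bound on $f^\circ$ is in the spirit of the Borwein–Strójwas formula $f^\circ(y;h)=\limsup_{z\to y}f^\ell(z;h)$ for locally Lipschitz functions (see [7, Remark 6.2]). The converse implication is a direct form of the argument in [9], with Clarke's proofs of the two facts it needs from [5, Sections 2.1 and 2.2] written out.

## 2. Arbitrary normed spaces

We prove Theorem 1.4 without assuming that $X$ is complete.

**Lemma 2.1.** *Let $f\colon X\to\mathbb R$, $z,h\in X$ and $t>0$. If the restriction of $f$ to the segment $I=[z,z+th]$ is continuous, then*

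$$\inf_{y\in I}f^\ell(y;h)\le\Delta_t f(z;h)\le\sup_{y\in I}f^\ell(y;h).$$

*For the second inequality, lower semicontinuity of the restriction suffices.*

*Proof.* Put $c=\Delta_t f(z;h)$ and $\varphi(s)=f(z+sh)-cs$ for $s\in[0,t]$, so that $\varphi(0)=\varphi(t)$. If $\varphi$ is lower semicontinuous, it attains its minimum at some $s<t$, and there $f^\ell(z+sh;h)\ge c$. If $\varphi$ is continuous, it also attains its maximum at some $s<t$, and there $f^\ell(z+sh;h)\le c$. □

**Theorem 2.2.** *Let $X$ be a real normed space and let $f\colon X\to\mathbb R$ be continuous near $x$. Then ℓ-stability of $f$ at $x$ is equivalent to $f\in\mathcal F(x)$. In both implications one can take $M=K$, after decreasing $r$ if necessary.*

*Proof.* *Step 1.* Assume (1.3) and put $p(h)=f^\ell(x;h)$. Decrease $r$ so that $f$ is continuous and bounded on $B(x;r)$. Every point of $[z,z+th]$ lies within distance $\|z-x\|+t\|h\|$ of $x$. Whenever this number is at most $r$, Lemma 2.1 and (1.3) therefore give

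$$|\Delta_t f(z;h)-p(h)|\le K\big(\|z-x\|+t\|h\|\big)\|h\|. \tag{2.1}$$

First let $z\to x$ and $t\downarrow0$. By (2.1), $\Delta_t f(z;h)\to p(h)$ uniformly for $h$ in bounded sets. Since $z+tu\to x$ as well, (1.1) becomes $p(u+v)=p(u)+p(v)$ in the limit. Being additive and positively homogeneous, $p$ is linear. It is bounded on the unit ball, by (2.1) with $z=x$, $t=r$ and the boundedness of $f$ on $B(x;r)$. Hence $f$ is strictly differentiable at $x$ with $f_s'(x)=p$.

Next fix $y$ with $\|y-x\|<r$, and let $z\to y$ and $t\downarrow0$ in (2.1). For every $y^*\in\partial f(y)$ we get

$$\langle y^*-p,h\rangle\le f^\circ(y;h)-p(h)\le K\|y-x\|\,\|h\|,\quad\forall\,h\in X.$$

Thus $\|y^*-p\|\le K\|y-x\|$, and $f\in\mathcal F(x)$ with $M=K$.

*Step 2.* Assume $f\in\mathcal F(x)$ and put $p=f_s'(x)$, so that $p=f^\ell(x;\cdot)$.

The function $f$ is Lipschitz near $x$. Otherwise there are $y_n,z_n\in B(x;n^{-2})$ with

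$$|f(z_n)-f(y_n)|>t_n:=n\|z_n-y_n\|.$$

Then $0<t_n\le 2/n$, the vectors $h_n=(z_n-y_n)/t_n$ tend to $0$, and $|\Delta_{t_n}f(y_n;h_n)|>1$. As $p(h_n)\to0$, this contradicts the uniform convergence of the quotients to $p$ on the compact set $\{0,h_1,h_2,\dots\}$.

Choose $r$ so that (1.2) holds and $f$ is $L$-Lipschitz on $B(x;r)$, and let $0<\|y-x\|<r$. Then $|f^\circ(y;\cdot)|\le L\|\cdot\|$, and $f^\circ(y;\cdot)$ is sublinear by (1.1). Given $h$, the Hahn–Banach theorem provides a linear functional $y^*\le f^\circ(y;\cdot)$ with equality at $h$. This functional is bounded, so it belongs to $\partial f(y)$, and (1.2) yields

$$f^\circ(y;h)\le p(h)+M\|y-x\|\,\|h\|,\quad\forall\,h\in X. \tag{2.2}$$

Since $\Delta_t f(y;h)=-\Delta_t f(y+th;-h)$, we also have

$$-f^\circ(y;-h)\le f^\ell(y;h)\le f^\circ(y;h).$$

Applying (2.2) to $h$ and $-h$, we obtain $|f^\ell(y;h)-p(h)|\le M\|y-x\|\,\|h\|$. This is trivially true for $y=x$ too, so $f$ is ℓ-stable at $x$ with $K=M$. □

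Step 2 made no use of the continuity hypothesis, so it also proves the following.

**Corollary 2.3.** *Every $f\in\mathcal F(x)$ is Lipschitz near $x$ and ℓ-stable at $x$.*

## 3. Continuity results

The proof of the main theorem is now complete. In this section we use the same inequality (2.1) to describe all ℓ-stable functions, continuous or not.

**Proposition 3.1.** *A function $f\colon X\to\mathbb R$ is ℓ-stable at $x$ if and only if $f=g+p$, where $g\in\mathcal F(x)$ and $p$ is a linear functional, not necessarily bounded.*

*Proof.* Adding a linear functional $p$ to a function adds $p(h)$ to its lower Dini derivative in the direction $h$ at every point, and so does not affect (1.3). The "if" part therefore follows from Corollary 2.3.

Conversely, assume (1.3) and take a segment $I=[z,z+h]\subset B(x;r)$. By (1.3), there is a constant $C$ such that $|f^\ell(y;\pm h)|\le C$ for all $y\in I$. The lower bounds imply $\liminf_{s\downarrow0}f(y\pm sh)\ge f(y)$, so the restriction of $f$ to $I$ is lower semicontinuous. The second inequality of Lemma 2.1, applied to subsegments of $I$ in the directions $h$ and $-h$, now gives

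$$|f(z+sh)-f(z+s'h)|\le C|s-s'|,\quad\forall\,s,s'\in[0,1].$$

Hence $f$ is continuous along every segment in $B(x;r)$.

Together with (1.3), this is all that Step 1 used to prove (2.1) and the linearity of $p=f^\ell(x;\cdot)$. Put $g=f-p$. For $z,w\in B(x;r/3)$, inequality (2.1) with $t=1$ and $h=w-z$ gives

$$|g(w)-g(z)|\le Kr\|w-z\|.$$

So $g$ is continuous near $x$. It is also ℓ-stable at $x$, and Theorem 2.2 shows that $g\in\mathcal F(x)$. □

**Corollary 3.2.** *A function $f\colon X\to\mathbb R$ belongs to $\mathcal F(x)$ if and only if it is ℓ-stable at $x$ and bounded near $x$. If $X$ is finite-dimensional, the boundedness condition can be omitted.*

*Proof.* Necessity follows from Corollary 2.3. If $f$ is ℓ-stable at $x$, write $f=g+p$ as in Proposition 3.1; then $g$ is Lipschitz near $x$. If $f$ is bounded near $x$, or if $\dim X<\infty$, the functional $p$ is continuous. Then $f$ is continuous near $x$, and Theorem 2.2 applies. □

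In finite dimension this recovers the theorem of [1], as well as the continuity of ℓ-stable functions proved in [4]. A standard example shows that in infinite dimension some condition besides ℓ-stability is needed.

**Example 3.3.** Let $X$ be infinite-dimensional and let $f$ be an unbounded linear functional on $X$. Then $f^\ell(y;h)=f(h)$ for all $y$ and $h$, so $f$ is ℓ-stable at every point. By Corollary 2.3, it does not belong to $\mathcal F(x)$ for any $x$.
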